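\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\cF}{{\cal F}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cW}{{\cal W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Number of Centers Needed to Match\\the Euclidean $k$-Means LP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Euclidean $k$-Means problem asks for $k$ centers, placed anywhere in $\R^\ell$, that minimize the total squared distance from $n$ given points to their nearest centers. Grandoni et al.\ [IPL'22] gave a $6.12903$ approximation relative to the standard LP, and showed that this LP has an integrality gap already in the plane. In their example one extra center closes the gap.

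We study the factor by which $k$ must be increased so that an integral solution costs no more than the LP optimum, when all centroids are candidate centers. We prove that, in the worst case over all $k$ and all instances in $\R^\ell$, this factor is $\ln \ell-\ln\ln\ln \ell+O(1)$. We also show that their analysis of the underlying primal-dual facility location algorithm is tight. With worst-case tie-breaking and pruning choices, no value of its parameter gives a Lagrangian multiplier preserving ratio below $6.1290\ldots$, even when the candidate centers are the centroids used for $k$-Means.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of Euclidean $k$-Means consists of a multiset $\cD$ of $n$ points (\emph{demands}) in $\R^\ell$ and an integer $k\in[1,n]$. A solution is a set $S\subset\R^\ell$ of at most $k$ \emph{centers}, and its cost is $\sum_{j\in\cD}d^2(j,S)$, where $d(j,S)$ is the Euclidean distance from $j$ to the nearest center. We write $OPT_k$ for the minimum cost. We write $LP_k$ for the value of the standard LP relaxation when the centroid of every set of demands is a candidate center (see Section~\ref{sec:prelim}).

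The best approximation algorithms for the problem are built on this LP. Ahmadian et al.~\cite{ANSW20} obtained a $6.357$ approximation from a variant $JV(\delta)$ of the primal-dual algorithm of Jain and Vazirani~\cite{JV01}. Grandoni et al.~\cite{GORSV22} sharpened the analysis of $JV(\delta)$ to $6.12903$. Different algorithms then achieved $5.912$~\cite{CEMN22}, $4+\eps$~\cite{BGH26,CCG26} and $3+\ln2+\eps$~\cite{ACC26}. In the other direction, Grandoni et al.\ showed that two regular pentagons satisfy $OPT_5>1.2157\cdot LP_5$.

That gap is fragile, since the same instance has $OPT_6<LP_5$. It is natural to ask how many extra centers a gap can survive. With $\beta k$ centers, $\beta\ge2$, the rounding of Makarychev et al.~\cite{MMSW16} comes within a factor $1+O(\beta e^{-\beta})$ of the LP value, a bound that never reaches $1$. The same relaxation is the converse bound for fixed-rate lossy compression studied by Elkayam and Feder~\cite{EF20}, and their achievability bound also leaves a positive error term. On the negative side, the problem stays APX-hard for a small constant $\beta>1$~\cite{BGJ21}. For the discrete variant, where the centers must come from a given set, Cohen-Addad et al.~\cite{CKL22} give a gap of about $1.192$ that survives $\Omega(k)$ extra centers.

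In this paper we answer the question as a function of the dimension. Let $\Gamma(\ell)$ be the infimum of the numbers $\beta$ such that $OPT_{\lfloor\beta k\rfloor}\le LP_k$ for every instance in $\R^\ell$, whatever $n$ and $k$ are. We are not aware of an earlier proof that $\Gamma(\ell)$ is finite for all $\ell$, or that it is unbounded. We show that
$$
\Gamma(\ell)=\ln\ell-\ln\ln\ln\ell+O(1).
$$
Our main result is the lower bound (see Section~\ref{sec:lb}).

\begin{theorem}\label{thr:lb}
There is a constant $\beta_0$ with the following property. For every $\ell\ge16$ and every $\beta$ with $\beta_0\le\beta\le\ln\ell-\ln\ln\ln\ell-12$, there are an integer $k$ and a set of distinct demands in $\R^\ell$ such that
$$
OPT_{\lfloor\beta k\rfloor}\ \ge\ (1+e^{-\beta-11})\,LP_k\ >\ 0 .
$$
\end{theorem}

A rounding procedure that loses nothing in cost, for any demand, shows that the range of $\beta$ is optimal up to an additive constant (see Section~\ref{sec:ub}).

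\begin{theorem}\label{thr:ub}
There is a constant $C$ with the following property. Let $\ell\ge16$, and consider any feasible solution to $LP_{\text{k-Means}}$, for any finite set of candidate centers in $\R^\ell$. Then there is a random set $S\subset\R^\ell$ of at most $(\ln\ell-\ln\ln\ln\ell+C)k$ centers such that, for every demand $j$, $\E[d^2(j,S)]$ is at most the fractional cost of $j$.
\end{theorem}

The threshold balances two effects. If we sample $\beta k$ centers from the fractional solution, an $e^{-\beta}$ fraction of the demands gets none of its fractional centers, and may pay a constant factor more. A typical demand instead gets about $\beta$ of them. Once the centers are moved slightly in random directions, it saves a fraction of order $(\ln\beta)/\ell$ by choosing the best one. The two effects cancel when $e^{-\beta}\approx(\ln\beta)/\ell$. Theorem~\ref{thr:lb} provides an instance where no solution does substantially better on either count.

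The freedom to move the centers is essential. Suppose that only the unit vectors $e_1,\ldots,e_\ell$ may be opened, and that the demands are all the $0/1$ vectors of weight $\ell/2$. Then matching the LP value for $k=2$ takes more than $\ell/2$ centers. We also note that in our instances $k$ can be as large as $\exp(\mathrm{polylog}\,\ell)$, and that we do not improve the constant $1.2157$ in the plane.

Our second result concerns the approximation ratio in~\cite{GORSV22}. That paper proves that, for $\delta>2$, $JV(\delta)$ is a Lagrangian multiplier preserving (LMP) approximation with ratio
$$
\rho(\delta):=\max\Big\{\frac{\delta}{2\delta-4},\,(1+\sqrt\delta)^2\Big\},
$$
whose minimum is $\rho^*=6.1290\ldots$, attained at $\delta^*\simeq2.1777$. The extremal configurations in this analysis consist of a few collinear demands and facilities (see also~\cite{ANSW20}). For the $k$-Median version of $JV(\delta)$, a barrier of $1+\sqrt2$ is given in~\cite{CEMN22} using a prescribed set of facilities. In Euclidean $k$-Means, however, the facilities cannot be prescribed: they are centroids of demands, and one might hope to exploit this. We show that it does not help (see Section~\ref{sec:jv}).

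\begin{theorem}\label{thr:jv}
Let the facilities be any finite set containing the centroids of all collections of at most three demands. With worst-case choices of ties and of the maximal independent set, the LMP ratio of $JV(\delta)$ over all dimensions is unbounded for $0<\delta\le2$, exactly $\rho(\delta)$ for $2<\delta\le4$, and at least $9$ for $\delta>4$. Furthermore, for every $\eps>0$, $JV(\delta^*)$ can return a set $IS$ of cost at least $(\rho^*-\eps)\,OPT_{|IS|}>0$.
\end{theorem}

\subsection{Preliminaries}
\label{sec:prelim}

Let $c(j,i)=d^2(j,i)$ and $a_+=\max\{a,0\}$. For a finite set $\cF\subset\R^\ell$ of candidate centers (\emph{facilities}), the standard relaxation is
\begin{align*}
\min\ & \sum_{i\in\cF,\,j\in\cD}x_{ij}\,c(j,i) && LP_{\text{k-Means}}\\
\text{s.t. } & \sum_{i\in\cF}x_{ij}\ge1 && \forall j\in\cD\\
& 0\le x_{ij}\le y_i && \forall i\in\cF,\ j\in\cD\\
& \sum_{i\in\cF}y_i\le k .
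\end{align*}
The \emph{fractional cost} of $j$ is $\sum_i x_{ij}c(j,i)$.

The value $LP_k$, obtained when $\cF$ consists of all centroids, is the smallest over all choices of $\cF$. Indeed, a facility $i$ can be split into the clusters $\{j:x_{ij}\ge s\}$ for $s\in(0,y_i]$, and each cluster is served at least as cheaply by its centroid. For the same reason $LP_k$ is the value of the cluster relaxation $LP'_{\text{k-Means}}$ of~\cite{GORSV22}. To get polynomial size, \cite{GORSV22} follows~\cite{DKKR03} and keeps only the centroids of at most $16/\eps^2$ demands, with repetitions. This choice satisfies the hypothesis of Theorem~\ref{thr:jv}, and Theorem~\ref{thr:lb} applies to it when $\eps$ is small enough in terms of $\ell$.

Given a facility cost $\lambda>0$, let $OPT(\lambda)$ be the value of the above LP with the last constraint dropped and $\lambda\sum_iy_i$ added to the objective. An algorithm has \emph{LMP ratio} at most $\rho$ if its output $S$ always satisfies
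$$
\sum_{j\in\cD}d^2(j,S)\le\rho\,\big(OPT(\lambda)-\lambda|S|\big).
$$

We finally recall $JV(\delta)$. Each demand $j$ has a value $\alpha_j$, which equals the current time until $j$ \emph{freezes}. The \emph{load} of a facility $i$ is $\sum_j(\alpha_j-c(j,i))_+$, and $j$ \emph{contributes} to $i$ if its term is positive. A facility becomes \emph{tentatively open} when its load reaches $\lambda$. A demand $j$ freezes as soon as $\alpha_j\ge c(j,i)$ for a tentatively open $i$, called its \emph{witness}. Thus no load ever exceeds $\lambda$. When all demands are frozen, let $t_i$ be the largest $\alpha_j$ among the demands contributing to $i$. Two tentatively open facilities $i,i'$ \emph{conflict} if some demand contributes to both and $c(i,i')\le\delta\min\{t_i,t_{i'}\}$. The output $IS$ is an arbitrary maximal independent set of the conflict graph.

\section{Lower Bound on the Number of Centers}
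\label{sec:lb}

In this section we prove Theorem~\ref{thr:lb}. In Section~\ref{sec:lines} we construct a covering problem on the lines of a grid in which no solution is much better than a random one. In Section~\ref{sec:embed} we embed it in $\R^\ell$. In Section~\ref{sec:cost} we bound the cost of an arbitrary set of $\beta k$ centers.

Asymptotic notation in this section refers to $\beta\to\infty$, and we assume that $\beta$ is large enough. We set
$$
z=\lceil\beta^2\rceil,\qquad t=z^2,\qquad q=e^{-2\beta},\qquad \kappa=e^{-\beta-6},\qquad N=\lceil q^{-3z}\rceil,
$$
and
$$
P=\binom tz q^z,\qquad n_0=PN^t,\qquad k_0=\frac{tqN^{t-1}}{z},\qquad m=\frac{n_0}{k_0}=N\binom{t-1}{z-1}q^{z-1}.
$$
We will use the estimates
\begin{equation}\label{eq:params}
tq=o(\kappa),\qquad m\ge NP\ge q^{-2z},\qquad t\ln N=O(\beta^7),\qquad \ell\ge e^\beta,\qquad \kappa\ge\frac{400\ln\beta}{\ell}.
\end{equation}
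The last two follow from the upper bound on $\beta$ in the theorem, since $e^6>400$.

\subsection{A Sparse Set of Lines}
\label{sec:lines}

Consider the grid $[N]^t$. A \emph{line} in direction $i$ is a set of $N$ grid points that agree outside coordinate $i$. Let $\cL_i$ be the set of the $N^{t-1}$ lines in direction $i$, and let $L_i(x)\in\cL_i$ be the one through $x$. We will choose a set $\cM$ of \emph{marked} lines, and call a grid point a \emph{demand} if it lies on at least $z$ marked lines. Giving weight $1/z$ to each marked line then covers every demand fractionally.

\begin{lemma}\label{lem:lines}
There is a set $\cM$ of lines such that:
\begin{enumerate}[(a)]
\item $(z-1)k_0\le|\cM|\le(z+1)k_0$;
\item each marked line contains at most $2m$ demands, and each unmarked line at most $2NP\le 2m$;
\item for every set $A\subseteq\cM$ of at most $(\beta+1)k_0$ lines, at least $\kappa n_0$ demands lie on no line of $A$.
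\end{enumerate}
\end{lemma}

For (c) we convert a solution on the marked lines into a solution on all lines, one direction at a time, each time looking only at a small sample. This is an adaptation of the sampling argument of Goldreich, Goldwasser and Ron~\cite{GGR98}. Subsampling has been used in the study of integrality gaps in~\cite{BHHS11,FS02}.

\begin{proof}
Mark each line independently with probability $q$. Then $|\cM|$ has mean $zk_0$ and variance at most $zk_0$, so (a) fails with probability at most $z/k_0=o(1)$.

For (b), fix a line $L$ and condition on whether it is marked. Any other line meets $L$ at most once, so the points of $L$ are demands independently. Each is a demand with probability at most $m/N$ if $L$ is marked, and at most $P$ otherwise. By Chernoff's bound and \eqref{eq:params}, (b) fails with probability at most $tN^{t-1}e^{-NP/3}=o(1)$.

We turn to (c). For a set $U$ of lines, let $\deg_U(x)$ be the number of lines of $U$ through $x$. The sum of $\binom{\deg_\cM(x)}{z}$ over the points with $\deg_\cM(x)>z$ has expectation at most $tq\,n_0$. So with probability at least $9/10$ it is at most $10tq\,n_0$. Assume this, fix $A$, and let $U=\cM\setminus A$. For a point with $\deg_\cM(x)\le z$, the number $\binom{\deg_U(x)}z$ is $1$ if $x$ is a demand on no line of $A$, and $0$ otherwise. Hence the number of demands on no line of $A$ is at least
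\begin{equation}\label{eq:missed}
\sum_x\binom{\deg_U(x)}{z}-10tq\,n_0 .
\end{equation}

For a tuple $g=(g_1,\ldots,g_t)$ of functions $g_i:\cL_i\to[0,1/q]$, define
$$
\Lambda(g)=\E_{x,I}\prod_{i\in I}g_i(L_i(x)),\qquad
\Psi(g)=\Lambda(g)+\kappa\,\frac zt\sum_{i=1}^t\big(1-\E_{L\in\cL_i}\,g_i(L)\big),
$$
where $x$ is a uniform grid point and $I$ is a uniform $z$-subset of $[t]$. For $g^0=\one_U/q$, the sum in \eqref{eq:missed} equals $n_0\Lambda(g^0)$. Furthermore, by (a),
\begin{equation}\label{eq:sparse}
\Psi(g^0)=\Lambda(g^0)+\kappa\,(z-|U|/k_0)\le\Lambda(g^0)+\kappa(\beta+2).
\end{equation}

\paragraph{Functions with values in $\{0,1\}$.} We claim that every tuple $f$ of such functions satisfies
\begin{equation}\label{eq:dense}
\Psi(f)\ge\kappa(\beta+4).
\end{equation}
Let $h=h(x)=\sum_if_i(L_i(x))$ and $a=a(x)=z(1-h/t)$. Then $\Psi(f)=\E_x\big[\binom hz/\binom tz+\kappa a\big]$, and we bound the bracket for each $x$. There is nothing to prove if $a\ge\beta+4$. Otherwise, using $1-u\ge e^{-u-u^2}$ for $0\le u\le1/2$,
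$$
\frac{\binom hz}{\binom tz}\ge\Big(1-\frac{t-h}{t-z}\Big)^z=\Big(1-\frac a{z-1}\Big)^z\ge e^{-a-2}=\kappa\, e^{\beta+4-a}\ge\kappa(\beta+4-a).
$$

\paragraph{Replacing one direction at a time.} For $i=1,\ldots,t$ we obtain $g^i$ from $g^{i-1}$ by replacing its $i$-th function, which is $\one_U/q$, with a function $f_i:\cL_i\to\{0,1\}$. Let
$$
\psi_i(x)=\E_{I\ni i}\prod_{i'\in I\setminus\{i\}}g^{i-1}_{i'}(L_{i'}(x))\in[0,q^{-z}],\qquad \phi_i(L)=\E_{x\in L}\,\psi_i(x)\quad(L\in\cL_i).
$$
Since $\Psi$ is affine in its $i$-th argument and $\Pr[i\in I]=z/t$,
\begin{equation}\label{eq:affine}
\Psi(g^i)-\Psi(g^{i-1})=\frac zt\,\E_{L\in\cL_i}\big[(f_i-\one_U/q)(\phi_i-\kappa)\big].
\end{equation}
Let $s=\lceil q^{-2z-4}\rceil$. Given a list $\Omega_i$ of $s$ values from $[N]$, let $\tilde\phi_i(L)$ be the average of $\psi_i$ over the $s$ points of $L$ whose $i$-th coordinates are listed, counted with multiplicity. For a uniformly random list, the expectation of $|\tilde\phi_i(L)-\phi_i(L)|$ is at most $q^{-z}/\sqrt s\le q^2$ for each $L$. So we can fix a list with $\E_L|\tilde\phi_i-\phi_i|\le q^2$. We set
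$$
f_i=\one[\tilde\phi_i<\kappa],\qquad w_i=(\kappa-\tilde\phi_i)_+\in[0,1].
$$
Then $f_i\cdot(\tilde\phi_i-\kappa)=-w_i$, $\ \one_U\cdot(\kappa-\tilde\phi_i)\le\one_\cM\cdot w_i$, and $|f_i-\one_U/q|\le1/q$. Therefore \eqref{eq:affine} gives
\begin{equation}\label{eq:step}
\Psi(g^i)-\Psi(g^{i-1})\le\frac zt\Big(\E_{L\in\cL_i}\big[w_i\cdot(\one_\cM/q-1)\big]+q\Big).
\end{equation}

\paragraph{Counting the functions $w_i$.} Let $\Sigma$ be the set of lines that have, for some $i$ other than their direction, their $i$-th coordinate in $\Omega_i$. Then $|\Sigma|\le t^2sN^{t-2}$. The function $\tilde\phi_i$ is computed from $f_1,\ldots,f_{i-1}$ and from the values of $\one_U$ on lines $L_{i'}(x)$ with $i'>i$ and $x_i\in\Omega_i$. These lines belong to $\Sigma$. By induction, all the functions $f_i$ and $w_i$ are determined by $\Omega_1,\ldots,\Omega_t$ and $U\cap\Sigma$.

Ranging over all lists and all subsets of $\Sigma$, we obtain a family $\cW$ that \emph{does not depend on $\cM$} and contains every function $w_i$ that can arise. Its size is at most
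$$
t\,N^{ts}\,2^{t^2sN^{t-2}}\le\exp(2t^2sN^{t-2}).
$$
For a fixed $w\in\cW$, Hoeffding's inequality shows that $\E_L[w\cdot(\one_\cM/q-1)]>q$ with probability at most $\exp(-2q^4N^{t-1})$. Since $q^4N\ge2t^2s$, with probability $1-o(1)$ this happens for no $w\in\cW$.

Fix $\cM$ for which all the good events above hold. For every $A$, summing \eqref{eq:step} over $i$ gives $\Psi(g^t)\le\Psi(g^0)+2zq$. Together with \eqref{eq:sparse} and \eqref{eq:dense}, this yields $\Lambda(g^0)\ge2\kappa-2zq$. So \eqref{eq:missed} is at least $(2\kappa-2zq-10tq)n_0\ge\kappa n_0$.
\end{proof}

\subsection{From Lines to Points in $\R^\ell$}
\label{sec:embed}

Fix $\cM$ as in Lemma~\ref{lem:lines}. For $i\in[t]$ and $a\in[N]$ we choose a unit vector $v_{i,a}\in\{\pm1/\sqrt\ell\}^\ell$. We map a grid point $x$ and a line $L=L_i(x)$ to
$$
p(x)=\sum_{i'=1}^t v_{i',x_{i'}},\qquad u_L=\sum_{i'\ne i}v_{i',x_{i'}} .
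$$
In particular $d(p(x),u_L)=1$ whenever $x\in L$. With orthonormal vectors, this is the kind of embedding used in the hardness reductions of~\cite{ACKS15,CKL22}. We need far fewer dimensions, and part (b) of the next lemma bounds what an integral solution gains from this.

\begin{lemma}\label{lem:vectors}
The vectors $v_{i,a}$ can be chosen so that:
\begin{enumerate}[(a)]
\item any two grid points $x,x'$ at Hamming distance $h$ satisfy $d^2(p(x),p(x'))\ge1.96\,h$;
\item for every set $K$ of $s\ge1$ demands on a common line, and every $u\in\R^\ell$,
$$
\sum_{x\in K}d^2(p(x),u)\ge s-4-\frac{4s}{\ell}\ln\frac{2em}{s}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all signs independently and uniformly. By Hoeffding's inequality and \eqref{eq:params}, some two of the vectors have inner product exceeding $1/(100t)$ in absolute value with probability at most $2(tN)^2\exp(-\ell/(2\cdot10^4t^2))=o(1)$. If this does not happen, then $p(x)-p(x')$, which is a signed sum of $2h\le2t$ of the vectors, has squared norm at least $2h-(2h)^2/(100t)\ge1.96h$. This gives (a).

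For (b), let $K\subseteq L$ and let $V=\sum_{x\in K}(p(x)-u_L)$, a sum of $s$ independent vectors $v_{i,a}$. The best $u$ is the centroid, and its cost is $s-|V|^2/s$. We have $\ell|V|^2/s=Y_1^2+\cdots+Y_\ell^2$, where the $Y_b$ are independent and each is a sum of $s$ random signs divided by $\sqrt s$. If $G$ is a standard normal variable, then $\E\,e^{Y_b^2/4}=\E\,e^{GY_b/\sqrt2}\le\E\,e^{G^2/4}=\sqrt2$. Hence, for $\tau\ge0$,
$$
\Pr\big[\,|V|^2/s>4+4\tau/\ell\,\big]\le2^{\ell/2}e^{-\ell-\tau}\le e^{-\ell/2-\tau}.
$$
Take $\tau=s\ln(2em/s)$. By Lemma~\ref{lem:lines}(b) there are at most $e^\tau$ choices of $K$ for given $L$ and $s$. So (b) fails with probability at most $tN^te^{-\ell/2}=o(1)$.
\end{proof}

Next we show that a center, wherever it is placed, serves essentially only one line cheaply.

\begin{lemma}\label{lem:ball}
For every $u\in\R^\ell$ there is a line $L(u)$ that contains all but at most $6t$ of the grid points $x$ with $d^2(p(x),u)\le1.1$.
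\end{lemma}

\begin{proof}
Let $K$ be the set of these points; we may assume that it is nonempty. If $x,x'$ are drawn independently from the same distribution on $K$, then $\E\,d^2(p(x),p(x'))\le2\,\E\,d^2(p(x),u)\le2.2$. By Lemma~\ref{lem:vectors}(a), their expected Hamming distance is at most $2.2/1.96<7/6$.

Three points at pairwise Hamming distance at least $2$ would give expected distance at least $4/3$. So a maximal subset of $K$ with this property has at most two points, and $K$ is covered by the at most $2t$ lines through them.

It remains to show that at most one line contains four or more points of $K$. Suppose that two lines do. Choose three points of $K$ on each, avoiding their intersection. A point outside a line is at Hamming distance $1$ from at most one point of that line. So the uniform distribution on the six points has expected distance at least $\frac12\cdot\frac23+\frac12\cdot\frac53=\frac76$, a contradiction.
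\end{proof}

\subsection{The Cost of an Integral Solution}
\label{sec:cost}

Our instance consists of the points $p(x)$ for all demands $x$, with $k=\lceil|\cM|/z\rceil$. These points are distinct by Lemma~\ref{lem:vectors}(a). By Lemma~\ref{lem:lines},
$$
\beta k\le(\beta+1)k_0,\qquad \kappa n_0\le n\le\frac{2m|\cM|}{z}\le4n_0 .
$$
In particular $n\ge\kappa mk_0>k$, so $LP_k>0$. Open each $u_L$, $L\in\cM$, to the extent $1/z$, and assign each demand equally to $z$ marked lines through it. This solution is feasible and shows that $LP_k\le n$.

Now let $S\subset\R^\ell$ have at most $\beta k$ points, and assign each demand to a nearest center. A demand assigned to $u$ is \emph{far} if its cost exceeds $1.1$. Otherwise it is \emph{regular} if it lies on $L(u)$, and \emph{exceptional} if it does not.

\paragraph{Exceptional demands.} By Lemma~\ref{lem:ball} there are at most $6t|S|$ of them. By \eqref{eq:params}, $t|S|\le t(\beta+1)n_0/m=o(\kappa n_0)$.

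\paragraph{Far demands.} By Lemma~\ref{lem:lines}(c), at least $\kappa n_0$ demands avoid all the marked lines among the $L(u)$, $u\in S$. The unmarked ones contain at most $2NP(\beta+1)k_0\le2tq\,n_0=o(\kappa n_0)$ demands in total. A demand that lies on no $L(u)$ is far or exceptional. So at least $(1-o(1))\kappa n_0$ demands are far.

\paragraph{Regular demands.} Let $s_u$ be the number of regular demands assigned to $u$. The inequality $\ln(ey)\le y$, with $y=2m/(\beta s)$, gives $s\ln(2em/s)\le s\ln\beta+2m/\beta$. By Lemma~\ref{lem:vectors}(b), the regular demands cost at least
$$
\sum_us_u-4|S|-\frac4\ell\Big(n\ln\beta+\frac{2m|S|}\beta\Big)\ \ge\ \sum_us_u-o(\kappa n_0)-\frac{20\,n_0\ln\beta}{\ell}.
$$
By \eqref{eq:params}, the last fraction is at most $0.05\,\kappa n_0$.

\medskip
Adding up the three classes, the cost of $S$ is at least
$$
n+(0.1-0.05-o(1))\,\kappa n_0\ \ge\ n+0.04\,\kappa n_0\ \ge\ (1+0.01\kappa)\,n\ \ge\ (1+e^{-\beta-11})\,LP_k .
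$$
This proves Theorem~\ref{thr:lb}.

\section{A Matching Rounding Algorithm}
\label{sec:ub}

In this section we prove Theorem~\ref{thr:ub}. We use the filtering of Lin and Vitter~\cite{LV92}, and the standard combination of sampled centers with backup centers~\cite{CS03,MMSW16}. The additional step is a random shift of each sampled center, proportional to its distance from the backup centers.

We may assume that $\ell$ exceeds a large constant: otherwise we work in a larger space, project the centers back, and increase $C$. Let $(x,y)$ be the fractional solution. We may also assume that $\sum_iy_i=k$ and $\sum_ix_{ij}=1$ for all $j$.

\paragraph{Fixing the parameters.} Let $\beta=\ln\ell-\ln\ln\ln\ell+C'$ for a large constant $C'$, and let $T=\lceil\beta k\rceil$. Let $\xi$ be the first coordinate of a uniform unit vector in $\R^\ell$, and let $\mu_s$ be the expected maximum of $s$ independent copies of $\xi$, with $\mu_0=0$. Then $0=\mu_1\le\mu_2\le\cdots\le1$. For a binomial variable $X$ with parameters $T$ and $1/k$, define
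$$
M=\E[\mu_X],\qquad q_0=\Pr[X=0]\le e^{-\beta},\qquad\sigma=M/10 .
$$
We claim that
\begin{equation}\label{eq:q0}
q_0\le M^2/100 .
\end{equation}
A standard Gaussian vector $G$ has a uniform direction, independent of $|G|$. Moreover $\E\big||G|-\sqrt\ell\big|\le\sqrt2$ and $\E|\xi|\le1/\sqrt\ell$. So $\sqrt\ell\,\mu_s$ is within $s\sqrt{2/\ell}$ of the expected maximum of $s$ standard normal variables, which is $\Omega(\sqrt{\ln s})$. By Chebyshev's inequality, $X\ge\beta/2$ with probability at least $1/2$. Hence $M^2\ge\mu_{\lceil\beta/2\rceil}^2/4\ge c_0(\ln\ln\ell)/\ell$ for an absolute constant $c_0>0$. Since $e^{-\beta}=e^{-C'}(\ln\ln\ell)/\ell$, \eqref{eq:q0} holds when $e^{-C'}\le c_0/100$.

\paragraph{The algorithm.} We open three groups of centers.
\begin{enumerate}
\item For each demand $j$, take the smallest closed ball around $j$ of $y$-mass at least $1/2$, and let $r_j$ be its radius. Scan the demands by nondecreasing $r_j$, and add $j$ to a set $B$ if its ball is disjoint from the balls of the demands already in $B$. Open $B$. We have $|B|\le2k$, and $d(j,B)\le2r_j$ for every $j$.
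\item Repeat $T$ times independently: draw a facility $i$ with probability $y_i/k$ and a uniform unit vector $\theta$, and open $i+\sigma\, d(i,B)\,\theta$.
\item Repeat $k$ times independently: draw a facility $i$ with probability $y_i/k$, and open $i$.
\end{enumerate}
The resulting set $S$ has at most $(\beta+4)k$ centers.

\paragraph{The analysis.} Fix a demand $j$ and let $D=d(j,B)$. For a random facility $i$ drawn with probability $x_{ij}$, let $R=d(j,i)$ and $b=d(i,B)$. The fractional cost of $j$ is $\bar c=\E[R^2]$. Since $D/2\le r_j$ and $x_{ij}\le y_i$, we have $R\ge D/2$ with probability at least $1/2$. Hence $\bar c\ge D^2/8$.

For the analysis only, declare a draw $(i,\theta)$ of the second group \emph{eligible} with probability $x_{ij}/y_i$, independently of everything else. The number of eligible draws is distributed as $X$, and the facility of an eligible draw is $i$ with probability $x_{ij}$. The \emph{score} of a draw is the inner product of $\theta$ with the unit vector pointing from $i$ to $j$ (any fixed unit vector if $i=j$). The score is distributed as $\xi$ and is independent of $i$. A draw of score $\xi$ opens a center at squared distance $R^2+\sigma^2b^2-2\sigma Rb\,\xi$ from $j$.

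Let $Y$ be this squared distance for the eligible draw with the highest score, and let $Y=D^2$ if no draw is eligible. Choosing by score does not bias the facility. Therefore
\begin{align*}
\E[Y]&=(1-q_0)\,\E[R^2+\sigma^2b^2]-2\sigma M\,\E[Rb]+q_0D^2\\
&\le\bar c+\E\big[\sigma^2b^2-2\sigma MRb+q_0(D^2-R^2)\big].
\end{align*}
We bound the last bracket in two cases, using \eqref{eq:q0} and the triangle inequalities $b\le R+D$ and $D\le R+b$.

\paragraph{Case 1: $R\ge D/4$.} Here $b\le5R$, so $D^2-R^2\le2Rb+b^2\le7Rb$. The bracket is at most
$$
Rb\,(5\sigma^2-2\sigma M+7q_0)\le Rb\,M^2\,(0.05-0.2+0.07)\le0 .
$$

\paragraph{Case 2: $R<D/4$.} Here $b\le5D/4$. Since $M\le1$, the bracket is at most $(\frac{25}{16}\sigma^2+q_0)D^2\le D^2/32$.

\medskip
Let $p=\Pr[R<D/4]$. We have shown that $\E[Y]\le\bar c+pD^2/32$. The third group is independent of $Y$, and it contains a center within distance $D/4$ of $j$ with some probability $p'\ge1-(1-p/k)^k\ge p/2$. Using $\bar c\ge D^2/8$, we conclude that
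$$
\E[d^2(j,S)]\le(1-p')\,\E[Y]+p'\,\frac{D^2}{16}\le\bar c+p\,\frac{D^2}{32}-p'\,\frac{D^2}{16}\le\bar c .
$$
This proves Theorem~\ref{thr:ub}. Applying it to an optimal solution of value $LP_k$ and summing over the demands gives the upper bound on $\Gamma(\ell)$.

\section{Lower Bound on the Ratio of $JV(\delta)$}
\label{sec:jv}

In this section we prove Theorem~\ref{thr:jv}. The upper bound $\rho(\delta)$ is due to~\cite{GORSV22}, so we need one example for each of its two terms. The first, in Section~\ref{sec:honey}, is planar. The second, in Section~\ref{sec:spheres}, is high-dimensional and relies on a description of the dual growth that we give in Section~\ref{sec:growth}.

\subsection{The Term $\delta/(2\delta-4)$}
\label{sec:honey}

This term is the smaller one when $\delta\ge8/3$, so let $\delta<8/3$. Fix $\gamma$ with $\max\{\delta/4,1/2\}<\gamma<2/3$. Take the hexagonal tiling of the plane with edge length $2\sqrt\gamma$, and color its vertices properly in black and white. The demands are the midpoints of the edges incident to the black vertices in a large disk. Call a vertex \emph{full} if all three of its edges carry demands. There are $n/3$ full black vertices and $n/3-o(n)$ full white ones. Each is the centroid of its three demands, and hence a facility. We set $\lambda=3-3\gamma$.

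For a nonempty set $K$ of $s$ demands, let $w_K$ be the cost of serving $K$ from its centroid. This is $1/s$ times the sum of the squared distances over the unordered pairs in $K$. We claim that $s-w_K\le\lambda$, with equality exactly when $K$ consists of the three demands of a full vertex.

Two demands have squared distance $3\gamma$ if their edges meet, and at least $9\gamma$ otherwise. For $s=1$ we have $1<\lambda$, and for $s=2$ we have $2-3\gamma/2<\lambda$. Let $s\ge3$. No four edges meet pairwise, so by Tur\'an's theorem at most $s^2/3$ pairs are at squared distance $3\gamma$. Thus
$$
w_K\ge\frac{3\gamma}s\Big(3\binom s2-\frac{2s^2}3\Big)=3\gamma+\frac{5\gamma}2(s-3)\ge3\gamma+(s-3).
$$
Equality holds only if $s=3$ and the three edges meet pairwise. This proves the claim.

At a time $\tau\le1$, a facility with contributing set $K$ has load at most $\tau|K|-w_K$, with equality only at the centroid of $K$. So no load reaches $\lambda$ before time $1$, and at time $1$ exactly the full vertices reach it. We let all of them become tentatively open.\footnote{If ties are processed one at a time, they can be ordered so that each vertex still has an unfrozen demand at its turn. In each connected component of full vertices, root a spanning tree at a vertex with a neighbor that is not full, and process children before parents.} Their squared distances are at least $4\gamma>\delta$, so there are no conflicts.

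Hence $|IS|=2n/3-o(n)$, and the cost of $IS$ is $\gamma n$. Opening only the full black vertices shows that $OPT(\lambda)\le\gamma n+\lambda n/3=n$. Therefore $OPT(\lambda)-\lambda|IS|\le(2\gamma-1+o(1))n$, and the LMP ratio is at least $\gamma/(2\gamma-1)$. As $\gamma$ decreases to $\max\{\delta/4,1/2\}$, this tends to $\delta/(2\delta-4)$ if $\delta>2$, and to infinity if $\delta\le2$.

\subsection{The Dual Growth on a Fine Discretization}
\label{sec:growth}

Let $\nu$ be a nonzero finite measure on $\R^\ell$ with compact support $X$. Define
$$
\Phi(u)=\int\big(1-d^2(x,u)\big)_+\,d\nu(x),\qquad\lambda=\max_u\Phi(u),\qquad Z=\{u:\Phi(u)=\lambda\}.
$$
A \emph{$\zeta$-discretization} of $\nu$ is a finite set $\cD\subseteq X$ with positive rational weights $\omega_j$ that has two properties. First, every point of $X$ is within distance $\zeta$ of $\cD$. Second, $|\sum_j\omega_jf(j)-\int f\,d\nu|\le\zeta$ for every $1$-Lipschitz $f:X\to[-1,1]$. One exists for every $\zeta>0$. Multiplying the weights and $\lambda$ by a common denominator turns it into a multiset without changing the execution of the algorithm.

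\begin{lemma}\label{lem:growth}
Suppose that $d(x,Z)\le1$ for every $x\in X$, and let $\eta>0$. The following holds for all small enough $\zeta$. Run $JV(\delta)$ with facility cost $\lambda$ on a $\zeta$-discretization of $\nu$, with any finite $\cF$ such that $d(u,\cF)\le\zeta$ for all $u\in Z$. Then $|\alpha_j-1|\le\eta$ for every demand $j$, and every tentatively open facility is within distance $\eta$ of $Z$.
\end{lemma}

\begin{proof}
The constants in $O(\cdot)$ depend only on $\nu$. The function $\Phi$ is Lipschitz, and $\Phi_\cD(u):=\sum_j\omega_j(1-c(j,u))_+$ is within $2\zeta$ of $\Phi(u)$. At a time $\tau\le1$ every load is at most $\tau(\lambda+2\zeta)$. So nothing is tentatively open before time $1-O(\zeta)$, and $\alpha_j\ge1-O(\zeta)$ for all $j$.

Fix $\gamma\in(0,1)$ and let $\zeta\le\gamma$. Suppose that $\alpha_j>(1+4\gamma)^2$ for some $j$. Every demand $j'$ satisfies $\sqrt{\alpha_j}\le\sqrt{\alpha_{j'}}+d(j,j')$, because $j$ is frozen once the witness of $j'$ is tentatively open and $j$ has reached it. Choose $u\in Z$ with $d(j,u)\le1$, and $i\in\cF$ with $d(u,i)\le\zeta$. Each $j'$ within distance $\gamma$ of $j$ has $\sqrt{\alpha_{j'}}\ge1+3\gamma$ and $d(j',i)\le1+2\gamma$. Hence
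$$
\alpha_{j'}-c(j',i)\ge(1-c(j',i))_++\gamma .
$$
These demands have total weight at least $\omega-\zeta$, where $\omega:=\min_{x\in X}\int(\gamma-d(x,x'))_+\,d\nu(x')$ is positive by compactness. So the final load of $i$ is at least
$$
\Phi_\cD(i)-O(\zeta)+\gamma(\omega-\zeta)\ge\lambda+\gamma\omega-O(\zeta).
$$
For small $\zeta$ this exceeds $\lambda$, a contradiction.

Thus $\alpha_j\le(1+4\gamma)^2$ for all $j$, and every tentatively open $i$ has $\Phi(i)\ge\lambda-O(\gamma)$. Since $\Phi$ is continuous with compact support, both claims follow by choosing $\gamma$, and then $\zeta$, small enough.
\end{proof}

\subsection{The Term $(1+\sqrt\delta)^2$}
\label{sec:spheres}

Let $\delta>2$, fix $r$ with $1<r<\min\{\sqrt\delta,2\}$, and let $\eta>0$ be small enough in terms of $r$ and $\delta$. Asymptotic notation now refers to $\ell\to\infty$.

The instance consists of three concentric spheres and some isolated points. Almost all the weight lies on the outer sphere, of radius about $1+r$. The much lighter middle sphere makes facilities at radius about $r$ tentatively open, and these freeze the outer demands. The inner sphere puts all such facilities in conflict with one near the origin. The algorithm may then serve the whole outer sphere from there.

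\paragraph{The measure.} Let $a=\sqrt{1+r^2}$ and $R=1+r-\eta$. We spread the masses
$$
e^{-\ell},\qquad a^\ell,\qquad W:=\Big(\frac R{1+\eta}\Big)^\ell
$$
uniformly on the spheres around the origin of radii $r/2$, $a$ and $R$, respectively. Let $\Phi_0$ be the function $\Phi$ of this measure, and let $\lambda=\max\Phi_0$.

Recall that a cap of fixed angular radius $\varphi\in(0,\pi/2)$ is a $(\sin\varphi)^\ell e^{o(\ell)}$ fraction of its sphere. If $|x|=b>1$, $|u|=s$ and $d(x,u)<1$, then the cosine of the angle between $x$ and $u$ exceeds
$$
\frac{b^2-1+s^2}{2bs}\ge\frac{\sqrt{b^2-1}}b ,
$$
where equality holds only for $s=\sqrt{b^2-1}$. So a unit ball contains at most a $b^{-\ell}e^{o(\ell)}$ fraction of the sphere of radius $b$, and at most a $b^{-\ell}e^{-\Omega(\ell)}$ fraction if $|s-\sqrt{b^2-1}|\ge\eta$.

Consequently the inner and outer spheres add $e^{-\Omega(\ell)}$ to $\Phi_0$ everywhere. The middle sphere adds at most $e^{o(\ell)}$ everywhere, and $e^{-\Omega(\ell)}$ outside the \emph{shell} $\{u:\big||u|-r\big|<\eta\}$. For $|u|=r$, the points of the middle sphere with $d^2(x,u)\le1-\gamma$ form a cap whose angular radius tends to $\arcsin(1/a)$ as $\gamma\to0$. So $\Phi_0(u)\ge e^{-o(\ell)}$ there. We conclude that $|\ln\lambda|=o(\ell)$, and that $\Phi_0\le\eta^2\lambda$ outside the shell for large $\ell$.

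Next we put an atom at the origin. It changes $\Phi_0$ only in the unit ball, which is disjoint from the shell. By continuity, we can choose its mass in $(0,\lambda]$ so that the new maximum over this ball is exactly $\lambda$. A maximizer $u$ in the ball satisfies $\lambda\le\lambda(1-|u|^2)+\eta^2\lambda$, that is, $|u|\le\eta$.

Finally, let $Q=\lceil(R/(1+2\eta))^\ell\rceil$ and add $Q$ pairs of \emph{remote} atoms of mass $\lambda$ each. The two atoms of a pair are at distance $3$ from each other, and at distance at least $10$ from everything else. Let $\nu$ be the resulting measure.

The function $\Phi$ of $\nu$ has maximum $\lambda$. The set $Z$ consists of the remote atoms, a nonempty set of points of norm at most $\eta$, and a nonempty union of spheres around the origin inside the shell. Every point of the support is within distance $1$ of $Z$, because $r/2+\eta<1$, $\ a-r+\eta<1$ and $R-(r-\eta)=1$.

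Take a $\zeta$-discretization with $\zeta\le\eta$ small enough; it contains all the atoms. Every point of norm at most $R$ is the midpoint of two points of the outer sphere, and so lies within distance $\zeta$ of $\cF$. Hence Lemma~\ref{lem:growth} applies. In particular $t_i\ge1-\eta$ for every tentatively open $i$.

\paragraph{The output of the algorithm.} Let $i_0$ be the witness of the demand at the origin. Since $|i_0|\le\sqrt{1+\eta}<r-2\eta$, we have $|i_0|\le2\eta$. Let $i\neq i_0$ be a tentatively open facility that is not within distance $\eta$ of a remote atom. Then
$$
c(i_0,i)\le(r+4\eta)^2\le\delta(1-\eta).
$$
If $|i|\le2\eta$, the demand at the origin contributes to both $i_0$ and $i$. Otherwise $\big||i|-r\big|\le2\eta$, and a demand within distance $\zeta$ of $\frac r2\cdot\frac i{|i|}$ is within distance $r/2+3\eta<\sqrt{1-\eta}$ of both. So $i$ conflicts with $i_0$ in either case.

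Each remote atom has its witness within distance $\eta$. The tentatively open facilities within distance $\eta$ of that atom conflict with each other and with nothing else. Thus $i_0$ together with one facility per remote atom is a maximal independent set $IS$, of size $2Q+1$. The demands on the outer sphere have weight $(1+o(1))W$, so $IS$ costs at least $\big((R-2\eta)^2-o(1)\big)W$.

\paragraph{A better solution of the same size.} Open the origin, one atom of each remote pair, and $Q$ independent uniform points of norm $\sqrt{R^2-(1+3\eta)^2}$. The ball of radius $1+3\eta$ around such a point contains a $((1+3\eta)/R)^\ell e^{o(\ell)}$ fraction of the outer sphere. By the choice of $Q$, each outer demand lies in one of these balls with probability $1-o(1)$.

No demand pays more than $9$ per unit of weight. The weight outside the outer sphere is at most $a^\ell+(2Q+1)\lambda+O(1)$, which is $o(W)$ because $a<R/(1+\eta)$. Therefore
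$$
OPT_{|IS|}\le\big((1+3\eta)^2+o(1)\big)W .
$$
All these centers are within distance $\zeta\le\eta$ of $\cF$. Moving them into $\cF$ gives in the same way $OPT(\lambda)-\lambda|IS|\le\big((1+4\eta)^2+o(1)\big)W$.

Let $\ell\to\infty$, then $\eta\to0$, and then $r\to\min\{\sqrt\delta,2\}$. The resulting lower bounds on the LMP ratio and on the ratio to $OPT_{|IS|}$ both tend to $(1+\min\{\sqrt\delta,2\})^2$, which equals $\rho^*$ for $\delta=\delta^*$. Together with Section~\ref{sec:honey}, this proves Theorem~\ref{thr:jv}.

\end{document}
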